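\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\newcommand{\dR}{{\bf R}}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title{Closed-Form Coordinates for the Graphs of\\ Logit and Nash Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
For a fixed finite game form, we parametrize the graphs of the logit and Nash
equilibrium correspondences by elementary formulas that have elementary inverses.
This gives a short proof that the logit graph is a smooth manifold, and that it
approaches the Nash graph uniformly over games whose payoffs are bounded or
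subexponential in the logit parameter.
Uniformity over all games, as stated by Solan and Solan (2019), is false as soon as
two players have at least two pure strategies each.
\end{abstract}

\section{Introduction}

The structure theorem of Kohlberg and Mertens (1986, Theorem~1) identifies the graph
of the Nash equilibrium correspondence, as a topological space, with a Euclidean space.
Smooth approximations of this graph go back to Ritzberger (1994).
Solan and Solan (2019; see also 2018, Section~5) proposed an approximation based on
the logit equilibrium of McKelvey and Palfrey (1995).
Their result has two parts: the logit graph is a smooth manifold, and, in suitable
coordinates, it converges uniformly to the Nash graph as the logit parameter $n$ grows.

We give a simpler proof, together with a correction.
The first part is proved in full.
The second part cannot be proved as stated: if two players have at least two pure
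strategies each, then for every $n$ the logit graph contains a point whose distance
from the Nash graph is at least $1/2$.
The original argument is valid when the part of each player's payoff that depends on
the opponents is kept bounded.
We prove uniform convergence under the weaker restriction that this part has size
$e^{o(n)}$, and show that this order of growth is the best possible.

The simplification comes from the choice of coordinates.
Let $v_j$ be a player's expected payoff from her $j$th pure strategy, and let $p_j$ be
the probability that she plays it.
Both Kohlberg and Mertens (1986) and Solan and Solan (2019) use the coordinates $v_j+p_j$.
In the logit case the inverse map is then only implicit.
Its existence is derived from diagonal dominance of the Jacobian, the open mapping
theorem, and compactness; a second lemma finds its limit; and the structure theorem is
quoted to handle the Nash graph.
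We use instead the \emph{cumulative} coordinates
\[ v_j + p_1 + \cdots + p_j. \]
On the Nash graph they are inverted by a running maximum.
Replacing the maximum by the logarithm of a sum of exponentials yields coordinates for
the logit graph, and these are inverted by a telescoping sum.
Since all the maps are explicit, no inversion theorem is needed, convergence reduces to
two elementary inequalities, and the homeomorphism between the Nash graph and a
Euclidean space is obtained along the way.

Some ingredients are borrowed.
The decomposition of payoff functions, and its use in treating the players one at a
time, are due to Kohlberg and Mertens (1986).
The running maximum appears here as in the reflection map of Skorokhod (1961), and its
exponential analogue is well known in probability; see Matsumoto and Yor (2005, Section~6).
No result from these papers is used in the proofs.

\section{The Model and Main Results}

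Fix a set of players $I=\{1,\ldots,d\}$ and sets of pure strategies
$A_i=\{1,\ldots,k_i\}$.
Put $A:=\times_{i\in I}A_i$, $X:=\times_{i\in I}\Delta(A_i)$, and $K:=\max_i k_i$.
A game is given by a payoff function $u=(u_i)_{i\in I}\in\dR^{A\times I}$.
We write $u_i(j,x_{-i})$ for the expected payoff of player~$i$ when she plays
$j\in A_i$ and the others follow $x\in X$. It is a polynomial in $(u,x)$.

\begin{definition}
The \emph{Nash graph} $M$ consists of the pairs $(u,x)\in\dR^{A\times I}\times X$ in
which every $x_i$ is supported on the maximizers of $u_i(\cdot,x_{-i})$.
For $n>0$, the \emph{logit graph} $M_n$ consists of the pairs that satisfy
\[ x_i(j)=\frac{\exp(nu_i(j,x_{-i}))}{\sum_{l\in A_i}\exp(nu_i(l,x_{-i}))},
\ \ \ \forall i\in I,\ j\in A_i. \]
\end{definition}

We begin with Theorem~2.4 of Solan and Solan (2019).

\begin{theorem}
\label{theorem:manifold}
For every $n>0$, the logit graph $M_n$ is a smooth embedded submanifold of
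$\dR^{A\times I}\times\dR^{k_1+\cdots+k_d}$, and its dimension is $|A|\times|I|$.
\end{theorem}

To state the approximation result we split a payoff function $u$ into two parts.
Let $\overline u_i(a_i)$ be the average of $u_i(a_i,a_{-i})$ over $a_{-i}$, and let
$\widetilde u_i(a):=u_i(a)-\overline u_i(a_i)$.
We write $u=\langle\widetilde u,\overline u\rangle$.
The two parts can be chosen independently, and $\|\widetilde u\|_2\leq\|u\|_2$.

\begin{theorem}
\label{theorem:approx}
There exist a homeomorphism $\varphi:M\to\dR^{A\times I}$, diffeomorphisms
$\varphi_n:M_n\to\dR^{A\times I}$, and a constant $C$ that depends only on $(I,A)$,
such that
\begin{equation}
\label{equ:main}
\|\varphi^{-1}(y)-\varphi_n^{-1}(y)\|_2\leq C\,\frac{\ln(n+\|\widetilde y\|_2)}{n},
\ \ \ \forall n\geq 2,\ \forall y\in\dR^{A\times I}.
\end{equation}
Each of these maps sends $(u,x)$ to a point $y$ with $\widetilde y=\widetilde u$.
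\end{theorem}

Thus the left-hand side of~(\ref{equ:main}) tends to $0$ uniformly on
$\{y\colon\|\widetilde y\|_2\leq R_n\}$ whenever $R_n\geq1$ and $\ln R_n=o(n)$.
Theorem~2.5 of Solan and Solan (2019) asserts that, for some choice of $\varphi$ and
$\varphi_n$, it tends to $0$ uniformly on all of $\dR^{A\times I}$.
The next result rules this out.

\begin{proposition}
\label{prop:example}
Suppose that two players have at least two pure strategies each.
For every $n>0$ and $\delta\in(0,1]$ there is $(u,x)\in M_n$, with
$\|u\|_\infty\leq e^{\delta n}$, whose distance from $M$ is at least $\delta/2$.
\end{proposition}

Indeed, take $\delta=1$. Whatever the bijections $\varphi$ and $\varphi_n$ are, at
$y=\varphi_n(u,x)$ we have $\|\varphi^{-1}(y)-\varphi_n^{-1}(y)\|_2\geq1/2$.
Taking $\delta$ small shows that, for maps that preserve $\widetilde u$, the condition
$\ln R_n=o(n)$ is necessary.

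\section{Proofs}

Consider first a single player with $k$ pure strategies. For $v\in\dR^k$ put
\[ L_n(v):=\frac1n\ln\sum_{j=1}^k e^{nv_j}\quad(0<n<\infty),
\qquad L_\infty(v):=\max_j v_j. \]
A sum of $k$ positive terms lies between its largest term and $k$ times that term, so
\begin{equation}
\label{equ:softmax}
0\leq L_n(v)-L_\infty(v)\leq\frac{\ln k}{n}.
\end{equation}
Let $G_n$ be the set of pairs $(v,p)$ of a vector $v\in\dR^k$ and a probability vector
$p\in\dR^k$ such that, for every $j$,
\[
\begin{cases}
p_j>0 \hbox{ and } v_j=L_n(v)+\frac1n\ln p_j, & \hbox{if } n<\infty,\\
p_j=0 \hbox{ or } v_j=L_\infty(v), & \hbox{if } n=\infty.
\end{cases}
\]
In words, $p$ is the logit response to $v$ when $n<\infty$, and a best response to $v$
when $n=\infty$.

\begin{lemma}
\label{lemma:one}
There are homeomorphisms $\psi_n:\dR^k\to G_n$, $n\in(0,\infty]$, with the following
properties for finite $n$.
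\begin{itemize}
\item[(a)] $\psi_n(z)$ is smooth in $(n,z)$, and $\psi_n^{-1}(v,p)$ is the restriction
of a smooth function of $(n,v,p)\in(0,\infty)\times\dR^k\times(0,\infty)^k$.
\item[(b)] If $(v,p)=\psi_n(z)$ and $(v^*,p^*)=\psi_\infty(z)$, then
\[ \|p-p^*\|_\infty\leq\frac{\ln k}{n},\qquad
\|v-v^*\|_\infty\leq\frac{\ln k+\ln(n+1)}{n}. \]
\end{itemize}
\end{lemma}

\begin{proof}

\noindent\textbf{Step 1:} \emph{The map.}

Given $z\in\dR^k$, put
\begin{equation}
\label{equ:m}
m_j:=L_n(z_1,\ldots,z_j,\,z_{j+1}-1,\ldots,z_k-1),\qquad j=0,1,\ldots,k.
\end{equation}
Then, with $j$ ranging over $1,\ldots,k$,
\begin{equation}
\label{equ:rec}
m_k=m_0+1,\qquad
\begin{cases}
e^{nm_j}=e^{nm_{j-1}}+(1-e^{-n})e^{nz_j}, & \hbox{if } n<\infty,\\
m_j=\max\{m_{j-1},z_j\}, & \hbox{if } n=\infty.
\end{cases}
\end{equation}
No other vector $m$ solves~(\ref{equ:rec}): running the recursion up to $j=k$ and
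substituting $m_0=m_k-1$ gives $m_k=L_n(z)$, which determines $m_0$ and hence every $m_j$.

Define $\psi_n(z):=(v,p)$ by
\begin{equation}
\label{equ:psi}
p_j:=m_j-m_{j-1},\qquad
v_j:=
\begin{cases}
m_0+\frac1n\ln p_j, & \hbox{if } n<\infty,\\
m_0+z_j-m_j, & \hbox{if } n=\infty.
\end{cases}
\end{equation}
By~(\ref{equ:rec}), $p$ is a probability vector. If $n<\infty$, its entries are
positive. If $n=\infty$, then $v_j\leq m_0$, with equality whenever $p_j>0$.
In both cases $L_n(v)=m_0$ and $(v,p)\in G_n$.

\bigskip

\noindent\textbf{Step 2:} \emph{The inverse.}

Let $(v,p)\in G_n$. By Step~1, its only possible preimage $z$ is given by
\begin{equation}
\label{equ:inverse}
m_j=L_n(v)+\sum_{l=1}^j p_l,\qquad
z_j=
\begin{cases}
m_j+\dfrac1n\ln\dfrac{1-e^{-np_j}}{1-e^{-n}}, & \hbox{if } n<\infty,\\[2mm]
m_j+v_j-m_0, & \hbox{if } n=\infty.
\end{cases}
\end{equation}
Here the upper line is the recursion in~(\ref{equ:rec}) solved for $z_j$, and the lower
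line is~(\ref{equ:psi}) solved for $z_j$.
Conversely, the vectors $m$ and $z$ defined by~(\ref{equ:inverse})
satisfy~(\ref{equ:rec}).
For $n<\infty$ this holds by the choice of $z_j$.
For $n=\infty$ it holds because the numbers $m_j-m_{j-1}=p_j$ and
$m_j-z_j=L_\infty(v)-v_j$ are nonnegative and one of them is zero.
Hence $m$ is the vector~(\ref{equ:m}), and $\psi_n(z)=(v,p)$.

So $\psi_n$ is a bijection. Its continuity, the continuity of its inverse, and
Property~(a) are read off~(\ref{equ:m}), (\ref{equ:psi}), and~(\ref{equ:inverse}).

\bigskip

\noindent\textbf{Step 3:} \emph{The estimate.}

Fix $z$, and let $m$ and $m^*$ be the vectors~(\ref{equ:m}) for $n$ and for $\infty$.
By~(\ref{equ:softmax}), all the numbers $\ep_j:=m_j-m_j^*$ lie in $[0,(\ln k)/n]$.
By~(\ref{equ:psi}) and the upper line of~(\ref{equ:inverse}),
\[ p_j-p_j^*=\ep_j-\ep_{j-1},\qquad
v_j-v_j^*=\ep_0-\ep_j-\frac1n\ln\frac{1-e^{-np_j}}{(1-e^{-n})p_j}. \]
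The concavity of $t\mapsto1-e^{-nt}$ and the inequality $e^n\geq n+1$ give
\[ (1-e^{-n})p_j\leq1-e^{-np_j}\leq np_j\leq(n+1)(1-e^{-n})p_j. \]
The last logarithm therefore lies in $[0,\ln(n+1)]$, which proves Property~(b).
\end{proof}

\bigskip

We now apply the lemma to each player $i$, with $k=k_i$.

\bigskip

\begin{proof}[Proof of Theorem~\ref{theorem:manifold}]
We allow $n=\infty$ as well, and write $M_\infty:=M$.
For every $\lambda>0$, the definitions give
\begin{equation}
\label{equ:players}
(u,x)\in M_n\iff\bigl(u_i(\cdot,x_{-i})/\lambda,\;x_i\bigr)\in G_{\lambda n}
\ \ \hbox{for every } i\in I.
\end{equation}
Given $y\in\dR^{A\times I}$, take $\lambda:=(1+\|\widetilde y\|_2^2)^{1/2}$ and define
$\Psi_n(y):=(u,x)$ by
\begin{equation}
\label{equ:Psi}
(v_i,x_i):=\psi_{\lambda n}(\overline y_i/\lambda),\qquad
u_i(a):=\widetilde y_i(a)+\lambda v_i(a_i)-\widetilde y_i(a_i,x_{-i}).
\end{equation}
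This $u$ is the only payoff function that satisfies $\widetilde u=\widetilde y$ and
$u_i(\cdot,x_{-i})=\lambda v_i$ for every $i$.
By~(\ref{equ:players}) and Lemma~\ref{lemma:one}, $\Psi_n$ is therefore a homeomorphism
from $\dR^{A\times I}$ onto $M_n$, with inverse
\[ \varphi_n(u,x):=\Bigl\langle\widetilde u,\
\Bigl(\lambda\,\psi_{\lambda n}^{-1}\bigl(u_i(\cdot,x_{-i})/\lambda,\,x_i\bigr)\Bigr)_{i\in I}
\Bigr\rangle,\qquad\lambda=(1+\|\widetilde u\|_2^2)^{1/2}. \]
Let $n<\infty$. By Property~(a), $\Psi_n$ is smooth, and $\varphi_n$ extends smoothly to
the open set on which all coordinates of $x$ are positive.
Having a smooth left inverse, $\Psi_n$ is a smooth embedding, and its image is $M_n$.
\end{proof}

\bigskip

\begin{proof}[Proof of Theorem~\ref{theorem:approx}]
Use the maps $\varphi_n$ just constructed, and let $\varphi:=\varphi_\infty$.
Fix $y$, and write $(u,x)=\Psi_n(y)$ and $(u^*,x^*)=\Psi_\infty(y)$.
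By Property~(b),
\[ \|x-x^*\|_\infty\leq\frac{\ln K}{\lambda n},\qquad
\|\lambda v-\lambda v^*\|_\infty\leq\frac{\ln K+\ln(\lambda n+1)}{n}. \]
The entries of $\widetilde y$ are at most $\lambda$ in absolute value. Changing the
opponents' strategies one at a time, we get
\[ |\widetilde y_i(a_i,x_{-i})-\widetilde y_i(a_i,x^*_{-i})|
\leq\lambda\sum_{l\neq i}\|x_l-x_l^*\|_1\leq\frac{(d-1)K\ln K}{n}. \]
By~(\ref{equ:Psi}), it follows that
\[ \|\Psi_n(y)-\Psi_\infty(y)\|_\infty\leq\frac{dK\ln K+\ln(\lambda n+1)}{n}. \]
For $n\geq2$ we have $3\leq\lambda n+1\leq(n+\|\widetilde y\|_2)^2$, and
(\ref{equ:main}) follows.
\end{proof}

\bigskip

The term $\widetilde y_i(a_i,x_{-i})$ of~(\ref{equ:Psi}) also appears when one inverts
the maps of Solan and Solan (2019), and their proof does not account for it: it
multiplies the error in $x$ by payoffs that may be arbitrarily large.
The scale $\lambda$ serves only to offset this effect.
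With $\lambda=1$ our construction gives the conclusions that their argument does
support: $x$ and the vectors $u_i(\cdot,x_{-i})$ converge uniformly over all $y$, while
$u$ converges uniformly when $\widetilde y$ is bounded.
The same effect lies behind the counterexample.

\bigskip

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Say $k_1,k_2\geq2$. Let all payoffs be zero, except that
\[ u_1(a)=\delta\ \hbox{ if } a_1=1,\qquad
u_2(a)=
\begin{cases}
1, & \hbox{if } (a_1,a_2)=(1,1),\\
-e^{\delta n}, & \hbox{if } (a_1,a_2)=(2,1).
\end{cases} \]
Let $x_1$ be proportional to $(e^{\delta n},1,\ldots,1)$, which is the logit response
of Player~1, and let $x_i$ be uniform for $i\neq1$.
Since $x_1(1)=e^{\delta n}x_1(2)$, every pure strategy of every player $i\neq1$ has
expected payoff zero. Hence $(u,x)\in M_n$.

Suppose that $(u',x')\in M$ and $\|u'-u\|_\infty<\delta/2$.
In the game $u'$ the first strategy of Player~1 is strictly dominant, so $x'_1(1)=1$.
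The first strategy of Player~2 is then her only best response, so $x'_2(1)=1$.
As $x_2(1)\leq1/2$, we obtain $\|x'-x\|_\infty\geq1/2\geq\delta/2$.
\end{proof}

\end{document}
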